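# When Are Extreme Rating Standards Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rating standard in the model of likes of Benkert and Schmutzler, allowing any finite number of controversial product variants and any taste distribution with atomless marginals. With one binary rating, and other primitives held fixed, an extreme standard maximizes consumer welfare if and only if the prevalence of controversial products does not exceed a cutoff. We give an exact variational formula for this cutoff, without assuming that consumers follow ratings. In the original two-variant model, the cutoff is below one for every asymmetric population, and the criterion has a closed form under conditions on the prior or on tastes. The cutoff property extends to any number of ratings on scales with at least three levels, but it can fail with two binary ratings.

## 1 Introduction

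A platform that collects likes has to decide what a like means. A streaming service might ask viewers whether a film was watchable, or whether it was outstanding. With the first question, only films that everybody rejects fail. With the second, only films that everybody admires pass. A question between these extremes lets the viewer's taste enter the rating. This helps readers who share her taste, and it may lead others to do the opposite of what she recommends.

Benkert and Schmutzler (2026), henceforth BS, model this choice with a good, a bad and two controversial product variants. Their main results on consumer welfare come in three parts:

- An extreme standard is optimal if tastes are symmetric (their Proposition 4).
- An interior standard is optimal if a local condition holds at the two ends of the taste distribution (their Proposition 5).
- The design problem can be solved for power distributions and equally likely controversial variants, provided that all receivers follow the rating at every standard (their Proposition 6).

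Outside these cases, it remains open when extreme standards are optimal.

Our main contribution is a necessary and sufficient condition (Proposition 1). It covers every environment of BS, and any finite number of controversial variants. Fix tastes and the relative frequencies within the controversial and within the uncontroversial variants. Then every optimal standard is interior exactly when the prevalence of controversial products exceeds a cutoff, which we express in terms of primitives. In the model of BS, symmetric populations are the only ones for which extreme standards are optimal at every prevalence.

Our second contribution concerns closed forms in the two-variant model. We replace the local condition of BS by a weaker, global one. It is also necessary if the two quality dimensions are nonnegatively correlated. It remains necessary, even with disobedient receivers, if the controversial variants are equally likely and the likelihood ratio of opposite tastes is monotone and unbounded (Proposition 2). For their power example, we remove the obedience assumption. The three regimes found by BS remain unchanged, but the optimal standard need not be unique (Proposition 3).

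Finally, we consider richer rating systems. The cutoff property holds for any number of ratings if the scale has at least three levels, or if consumers agree on the better extreme standard (Proposition 4). In the power example with asymmetric tastes, a second binary rating makes extreme standards suboptimal for every prior (Proposition 5).

### 1.1 Related Literature

The closest work is BS. The model, the distinction between objective and subjective content, and the observation that a single inequality governs the response to likes and dislikes are theirs. We add a decomposition of the value that is monotone in the prevalence of controversial products, and bounds on what disobedient receivers gain.

Garg and Johari (2019) design binary ratings so that a platform learns the ranking of items quickly. Shan, Sun and Wang (2026) show that using different scales for different raters improves this ranking. In both papers, items have a one-dimensional quality, so readers do not disagree about what a like means. Calvert (1985) and Suen (2004) show that a decision maker who receives coarse advice may prefer a biased adviser. We ask when a population with conflicting tastes is best served by the most extreme bias.

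Section 2 presents the model and Section 3 describes receiver behavior. Section 4 contains the main results. Section 5 treats richer rating systems, and Section 6 concludes. Proofs are in the appendix.

## 2 Model

**Products and Payoffs.** A consumer chooses one of two products. Their variants are unobserved and drawn independently from a common prior. The good variant $g$ pays $1$ and the bad variant $b$ pays $0$. There are $K\ge2$ controversial variants, and a consumer's type $u\in[0,1]^K$ lists the payoffs from them. Types follow a distribution $F$ with atomless marginals, and $E$ denotes the expectation over types. The prior is
$$q_g=(1-\kappa)\gamma,\qquad q_b=(1-\kappa)(1-\gamma),\qquad q_k=\kappa\lambda_k,$$
where $\kappa,\gamma\in(0,1)$, $\lambda_k>0$ and $\sum_k\lambda_k=1$. We call $\kappa$ the **prevalence of controversial products**. In the notation of BS, $\kappa=2Q$ and $\gamma=\sigma/(1+\sigma)$.

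For type $u$, a controversial product is worth $m(u):=\sum_k\lambda_ku_k$ on average, and an unrated product is worth $U(u):=(1-\kappa)\gamma+\kappa m(u)$. Let $\bar m:=E[m]$.

**Ratings.** One product carries a rating from a sender whose type is drawn from $F$, independently of the receiver's. She gives a like if her payoff is at least the **standard** $R$. Controversial variant $k$ is therefore liked with probability $\phi_k(R):=\Pr(u_k\ge R)$. Let $\beta(R):=\sum_k\lambda_k\phi_k(R)$.

The **extreme** standards $R=0$ and $R=1$ are understood as limits, so $g$ is always liked and $b$ never is. The **value** $V(R)$ is the expected gain of a Bayesian receiver from seeing the rating. It is continuous on $[0,1]$, and a standard is **optimal** if it maximizes $V$.

**The Two-Variant Model.** BS study the case $K=2$ with $u=(\frac12+i,\frac12-i)$, where $i$ has a density $f$ and full support on $[-\frac12,\frac12]$. In this model we write
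$$\mu:=E[i],\qquad s:=\phi_1-\phi_2,\qquad \tau:=\phi_1+\phi_2,\qquad A_k:=E[u_k-U].$$

## 3 Receiver Behavior

A receiver is **obedient** if he buys the rated product after a like and the other product after a dislike. He is **disobedient** if he does the reverse. Let $W(u,R)$ be his gain from obedience, relative to buying the unrated product. Define
$$W_0(u):=q_bU(u),\qquad W_1(u):=q_g(1-U(u)),\qquad Y(u,R):=\sum_k\lambda_k(\phi_k-\beta)u_k .$$

**Lemma 1.** *We have*
$$W=\beta W_0+(1-\beta)W_1+\kappa Y. \tag{1}$$
*Obedience is optimal if $W\ge0$, and disobedience is optimal otherwise. Hence $V(R)=E|W(u,R)|$.*

The positive terms $W_0$ and $W_1$ are the gains under the two extreme standards. The term $Y$ is the covariance, among controversial products, between receiving a like and suiting type $u$. Only this term can cause disobedience.

## 4 Value of Rating Systems

### 4.1 Characterization of the Value

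Let $V^e:=\max\{V(0),V(1)\}$, and define
$$\ell(R):=\beta(\gamma-\bar m)^++(1-\beta)(\bar m-\gamma)^+,\qquad M(u,R):=\beta(1-\gamma)m+(1-\beta)\gamma(1-m).$$
For a measurable set $S$ of types, to be thought of as the disobedient ones, let
$$Z:=E[Y]-2E[Y\mathbf 1_S],\qquad B:=\ell+2E[M\mathbf 1_S],\qquad C:=2\gamma(1-\gamma)\Pr(S).$$
These three numbers depend on $(R,S)$ but not on $\kappa$. Both $B$ and $C$ are nonnegative.

**Lemma 2.** *For every $R$,*
$$\frac{V(R)-V^e}{\kappa}=\max_S\Big\{Z-(1-\kappa)B-\frac{(1-\kappa)^2}{\kappa}\,C\Big\}. \tag{2}$$
*In particular, the left-hand side is nondecreasing in $\kappa$.*

Intuitively, $Z$ is what receivers gain from sorting among controversial variants. The other two terms are the cost of making mistakes involving good and bad products. This cost falls as such products become rarer.

### 4.2 Design

#### 4.2.1 General populations

The following is our main result.

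**Proposition 1.** *Fix $F$, $\gamma$ and $\lambda$. Define $\kappa^*\in[0,1]$ by*
$$1-\kappa^*=\sup_{(R,S):\,Z>0}\ \frac{2Z}{Z+B+\sqrt{(Z-B)^2+4ZC}}, \tag{3}$$
*where the supremum over the empty set is $0$.*

*(i) If $\kappa\le\kappa^*$, an extreme standard is optimal. If $\kappa>\kappa^*$, every optimal standard is interior.*

*(ii) We have $\kappa^*=1$ if and only if, for every $R$, $Y(u,R)=0$ almost surely. This holds if all $u_k$ have the same marginal distribution. In the two-variant model, it holds if and only if $i$ is distributed symmetrically about $0$.*

Since $W$ is affine in $u$, it suffices to let $S$ range over half-spaces and the empty set. In the two-variant model, (3) is thus a supremum over two real numbers: the standard and the marginal disobedient type.

Part (ii) contains the optimality of extreme standards under symmetry, which is due to BS, and adds the converse. A zero mean is not enough. If $\mu=0$ but the distribution is asymmetric, then $\kappa^*<1$. Moreover, whenever $\kappa^*<1$, extreme standards capture a vanishing share of the optimal value as $\kappa\to1$. Indeed, by (1), $V^e\to0$ while $V(R)\to E|Y(u,R)|$.

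#### 4.2.2 Biased populations

We now turn to closed forms in the two-variant model. Suppose $\mu>0$; the case $\mu<0$ follows by relabeling the variants. Let
$$\Lambda:=\sup_{R\in(0,1)}\frac{\phi_1(R)}{\phi_2(R)}.$$
Since $\int_0^1s\,dR=2\mu$, we have $\Lambda\in(1,\infty]$. Consider the condition
$$A_1>0>A_2\qquad\text{and}\qquad \frac1\Lambda<\frac{q_1A_1}{q_2|A_2|}<\Lambda. \tag{4}$$

The sufficient condition in Proposition 5 of BS is (4) with $f(\frac12)/f(-\frac12)$ in place of $\Lambda$. Under their regularity assumption, this ratio is the limit of $\phi_1/\phi_2$ as $R\to1$. Hence their condition implies (4).

**Assumption 1.** *The density is positive on $(-\frac12,\frac12)$, and $\rho(i):=f(i)/f(-i)$ is nondecreasing and unbounded.*

Assumption 1 implies $\mu>0$ and $\Lambda=\infty$. Up to relabeling, it holds for every asymmetric beta distribution of $u_1$.

**Proposition 2.** *Consider the two-variant model with $\mu>0$.*

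*(i) If (4) holds, every optimal standard is interior.*

*(ii) If $q_gq_b\ge q_1q_2$, then (4) is also necessary for this conclusion.*

*(iii) Suppose Assumption 1 holds and $(q_1-q_2)(\gamma-\bar m)\le0$. Then $R=1$ is uniquely optimal if $A_1\le0$, and $R=0$ is uniquely optimal if $A_2\ge0$. Otherwise every optimal standard is interior.*

BS interpret the four variants as the combinations of two binary quality dimensions. The inequality in (ii) says that these dimensions are nonnegatively correlated, in which case everybody is obedient.

Part (iii) allows for disobedience, and shows that it never makes an interior standard optimal on its own. If $q_1=q_2$, the criterion becomes particularly simple: *every optimal standard is interior if and only if $|q_g-q_b|<2|\mu|$.*

Condition (4) is not necessary in general. Let $q_1=q_2$, $\gamma\ne\frac12$ and $f(i)=1+2ti$ with $0<t<1$, so that $\rho$ is increasing but bounded. Both (4) and the condition of BS then read $1-\kappa<t^2/(3|2\gamma-1|)$. The true cutoff satisfies $1-\kappa^*\ge t/9$ (Appendix A.5). For small $t$, these conditions therefore detect only a vanishing share of the interior regime.

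#### 4.2.3 A tractable example

Example 1 of BS has $q_1=q_2$ and $\Pr(u_1\le x)=x^a$ with $a>0$. We solve it for every prevalence.

**Proposition 3.** *Consider this example with $a\ne1$.*

*(i) $V$ is strictly increasing if $q_g-q_b\ge\frac{|a-1|}{a+1}$, and strictly decreasing if $q_b-q_g\ge\frac{|a-1|}{a+1}$. Otherwise every optimal standard is interior.*

*(ii) The optimal standard is unique for almost all $(\kappa,\gamma)$.*

*(iii) For each $\gamma\neq\frac12$ and each $a>1$ sufficiently close to $1$, there is a $\kappa$ at which at least two interior standards are optimal.*

The inequalities in (i) are a rearrangement of those in Proposition 6 of BS. Their obedience assumption is thus not needed for the three regimes. By (iii), it cannot be dropped from their uniqueness claim.

## 5 Further Results

### 5.1 Finer Scales

Suppose the receiver sees $n\ge1$ ratings from independent senders on a scale with $J\ge2$ levels. A **design** consists of standards $R_1\le\dots\le R_{J-1}$, and each sender reports how many of them her payoff reaches. A design is extreme if each $R_j$ is $0$ or $1$. We say that receivers **agree** if $m(u)\ge\gamma$ almost surely or $m(u)\le\gamma$ almost surely. They then share a preferred extreme binary standard.

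**Proposition 4.** *Fix $F,\gamma,\lambda,n$ and $J$. Suppose that $J\ge3$ or that receivers agree. Then there is $\kappa^*_{n,J}\in[0,1]$ such that an extreme design is optimal if and only if $\kappa\le\kappa^*_{n,J}$.*

### 5.2 Multiple Binary Ratings

**Proposition 5.** *Consider the two-variant model with $J=2$ and $n\ge2$.*

*(i) If $\phi_1/\phi_2$ or its reciprocal is unbounded on $(0,1)$, every optimal standard is interior, whatever the prior.*

*(ii) Let $i$ be symmetric. If $\gamma$ lies strictly between $\lambda_1$ and $\lambda_2$, the unique optimal standard is interior and solves*
$$\Big(\frac{\beta(R)}{1-\beta(R)}\Big)^{n-1}=\frac{E(m-\gamma)^+}{E(\gamma-m)^+}.$$
*Otherwise an extreme standard is optimal.*

*(iii) For $n=2$, there are $F,\gamma,\lambda$ such that an extreme standard is optimal at $\kappa=\frac34$ but not at $\kappa=\frac14$.*

By (i), both extreme regimes of Proposition 3 disappear once there is a second rating. The region in (ii) is the one in which BS (Proposition 10) find that infinitely many ratings add value; two already do. Part (iii) shows that the hypothesis of Proposition 4 cannot be omitted.

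## 6 Conclusion

With a single binary rating, the choice between extreme and interior standards is governed by one cutoff on the prevalence of controversial products. Disobedient receivers can move this cutoff substantially, but they never destroy the cutoff property.

Two limitations remain. In general, the cutoff is given by the supremum (3), and our closed-form criteria need the conditions of Proposition 2. For several binary ratings and receivers who do not agree, we have only the partial results of Proposition 5.

## A Formal Details and Proofs

### A.1 Proof of Lemma 1

Suppose a decision rule leads to a purchase of the rated product with probability $p_v$ when its variant is $v$. The gain from this rule is the covariance between purchase and payoff,
$$q_gp_g(1-U)-q_bp_bU+\kappa\sum_k\lambda_kp_k(u_k-U).$$
Direct substitution gives
$$W_0-W_1=\kappa(m-U)=\kappa(1-\kappa)(m-\gamma). \tag{5}$$
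With $\bar p:=\sum_k\lambda_kp_k$, the gain therefore equals
$$p_gW_1-p_bW_0+\bar p\,(W_0-W_1)+\kappa\sum_k\lambda_k(p_k-\bar p)u_k. \tag{6}$$
Obedience has $p_g=1$, $p_b=0$ and $p_k=\phi_k$, which gives (1). Disobedience yields $-W$, and the two rules that ignore the rating yield $0$. ∎

### A.2 Proof of Lemma 2

Lemma 1 gives $V(0)=E[W_0]$ and $V(1)=E[W_1]$. By (5),
$$E[W]-V^e=\kappa E[Y]-\kappa(1-\kappa)\ell .$$
Inserting the definition of $U$ into (1) gives
$$W=(1-\kappa)^2\gamma(1-\gamma)+\kappa(1-\kappa)M+\kappa Y.$$
Finally, $E|W|=\max_S\{E[W]-2E[W\mathbf 1_S]\}$, and the maximum is attained at $S=\{W<0\}$. Combining these three identities yields (2). Each expression in braces in (2) is nondecreasing in $\kappa$, because $B,C\ge0$. ∎

### A.3 Proof of Proposition 1

(i) Every optimal standard is interior if and only if $V(R)>V^e$ for some $R$. Put $e:=1-\kappa\in(0,1)$. By Lemma 2, this holds if and only if, for some $(R,S)$,
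$$Z-eB-\frac{e^2}{1-e}C>0. \tag{7}$$
Inequality (7) requires $Z>0$. We show that, given $Z>0$, it is equivalent to $e$ being smaller than the fraction in (3).

If $C=0$, then (7) is equivalent to $e<Z/\max\{Z,B\}$, which is that fraction.

If $C>0$, multiply (7) by $(1-e)/e^2$ and put $r:=1/e>1$. This gives
$$Zr^2-(Z+B)r+B-C>0.$$
The quadratic equals $-C<0$ at $r=1$. So the inequality holds exactly when $r$ exceeds the larger root, which is the reciprocal of the fraction in (3).

In both cases the fraction lies in $(0,1]$. Hence (7) holds for some $(R,S)$ if and only if $\kappa>\kappa^*$.

(ii) If $Y$ vanishes almost surely for every $R$, then $Z=0$ always and $\kappa^*=1$. Otherwise, for some $R$, the set $S=\{Y<0\}$ gives $Z=E|Y|>0$, so $\kappa^*<1$.

Identical marginals give $\phi_k=\beta$ and hence $Y=0$. In the two-variant model, $Y=2\lambda_1\lambda_2\,s\,i$. Here $s\equiv0$ exactly when $i$ and $-i$ have the same distribution. ∎

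### A.4 Proof of Proposition 2

**Step 1: Preliminaries.** Writing the covariance $W$ as a sum over pairs of variants gives
$$W=q_gq_b+q_g\big[q_1(1-\phi_1)u_2+q_2(1-\phi_2)u_1\big]+q_b\big[q_1\phi_1u_1+q_2\phi_2u_2\big]+2q_1q_2\,s\,i. \tag{8}$$
We also have $A_1-A_2=2\mu$, and
$$E[W]-V(1)=q_1A_1\phi_1+q_2A_2\phi_2. \tag{9}$$
At $R=0$, this shows that $V(0)-V(1)=q_1A_1+q_2A_2$. By (5), the same difference equals $\kappa(1-\kappa)(\bar m-\gamma)$.

We will use the following **reflection**. Replace every payoff $v$ by $1-v$, exchange likes with dislikes, and exchange buying with not buying. Covariances are unchanged. So, for any number of binary ratings, standard $R$ under the prior $(q_g,q_1,q_2,q_b)$ has the same value as standard $1-R$ under $(q_b,q_2,q_1,q_g)$. Reflection leaves $f$ unchanged and maps $(A_1,A_2)$ to $(-A_2,-A_1)$. It preserves (4) and the hypotheses of (ii) and (iii).

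**Step 2:** *Condition (4) holds if and only if $E[W]>V^e$ for some $R$.*

By reflection, assume $q_1A_1+q_2A_2\le0$. Then $V^e=V(1)$, and $A_2<0$ because $A_1>A_2$. The right-hand side of (9) is positive for some $R$ if and only if $A_1>0$ and $q_1A_1/(q_2|A_2|)>1/\Lambda$. The remaining inequality in (4) holds automatically, since this ratio is at most $1<\Lambda$.

As $V\ge E[W]$, part (i) follows. If $q_gq_b\ge q_1q_2$, then (8) and $|2si|\le1$ give $W\ge0$. So $V=E[W]$, and part (ii) follows.

**Step 3:** *Under Assumption 1, for $R\in[\frac12,1)$ and $z:=R-\frac12$,*
$$\mu\ge s\,\bar y,\qquad\text{where }\bar y:=E[-i\mid -i\ge z]. \tag{10}$$

Since $\rho(0)=1$, we have $\rho\ge1$ on $[0,\frac12)$. Therefore
$$s=\int_z^{1/2}(\rho(y)-1)f(-y)\,dy\ge0,\qquad \mu\ge\int_z^{1/2}y\,(\rho(y)-1)f(-y)\,dy .$$
The nondecreasing functions $y$ and $\rho(y)-1$ have nonnegative covariance under the probability density $f(-y)/\phi_2$ on $[z,\frac12]$. This is Chebyshev's association inequality, and it gives (10).

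**Step 4:** *Under Assumption 1, for every $R\in(0,1)$,*
$$E\big(-si-\mu(2-\tau)\big)^+\le\mu\phi_2. \tag{11}$$

Let $R\ge\frac12$. Then $\tau\le1$, so (10) gives $\mu(2-\tau)\ge\mu\ge sz$. The left-hand side of (11) is therefore at most
$$sE(-i-z)^+=s\phi_2(\bar y-z)\le\mu\phi_2.$$

Now let $R<\frac12$, and mark quantities evaluated at $1-R$ by a hat. Then $s=\hat s$, $\tau=2-\hat\tau$ and $\phi_2=\hat\phi_2+1-\hat\tau$. Pointwise,
$$(-si-\mu\hat\tau)^+\le\big(-\hat si-\mu(2-\hat\tau)\big)^++2\mu(1-\hat\tau)\mathbf 1_{\{i<0\}}.$$
Take expectations, and use the first case and $\Pr(i<0)\le\frac12$. The result is at most $\mu\hat\phi_2+\mu(1-\hat\tau)=\mu\phi_2$.

**Step 5: Proof of (iii).** If $A_1>0>A_2$, part (i) applies because $\Lambda=\infty$. By reflection, it remains to treat $A_1\le0$. Then $A_2\le-2\mu$, so $V(0)<V(1)$ and $\gamma>\bar m$. The hypothesis now gives $q_1\le q_2$.

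We have
$$A_1=-q_g(\tfrac12-\mu)+2\mu q_2+q_b(\tfrac12+\mu).$$
Hence $A_1\le0$ implies $q_g/2\ge\mu(q_g+2q_2)$.

In (8), drop the terms containing $q_b$ and use $q_2\ge q_1$. Since $(1-\phi_1)u_2+(1-\phi_2)u_1=1-\frac\tau2+si$, we obtain
$$W\ge q_1\Big[q_g\big(1-\tfrac\tau2\big)+(q_g+2q_2)si\Big]\ge q_1(q_g+2q_2)\big[\mu(2-\tau)+si\big].$$
Moreover, $q_1(q_g+2q_2)\le q_2(q_g+2q_1)<q_2$. By (11), $E(-W)^+<q_2\mu\phi_2$ for all $R\in(0,1)$. Together with (9), this gives
$$V(R)-V(1)\le-2\mu q_2\phi_2+2E(-W)^+<0. \qquad ∎$$

### A.5 Equally Likely Controversial Variants

Let $q_1=q_2=Q$ and $d:=(q_g-q_b)/2$. Then $A_1=\mu-d$ and $A_2=-\mu-d$. Equation (8) becomes
$$V=Q\,E|h+si|,\qquad h:=h_0-d\tau>0,\qquad h_0:=q_g+\frac{q_gq_b}{Q}. \tag{12}$$

For $f(i)=1+2ti$, we have $\mu=t/6$ and $\phi_1/\phi_2=(1+tR)/(1-tR)$. Hence $\Lambda=f(\frac12)/f(-\frac12)$, and (4) reads $|d|<t^2/6$, as claimed in Section 4.2.2.

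At $R=\frac12$ we have $s=t/2$. Since $E[\operatorname{sign}i]>0$ and $E|i|=\frac14$,
$$V(\tfrac12)\ge Q\,E[\operatorname{sign}(i)(h+si)]\ge\frac{\kappa t}{16}.$$
Also, $V^e=\max\{q_g,q_b\}\,(\min\{q_g,q_b\}+Q)<(1-\kappa)/2$. Thus $V(\frac12)>V^e$ whenever $1-\kappa\le t/9$.

### A.6 Proof of Proposition 3

Relabel the variants so that $\mu>0$, and put $\theta:=|a-1|$. Then $u_1$ has density $ax^{a-1}$ if $a>1$, and $a(1-x)^{a-1}$ if $a<1$. In both cases $2\mu=\theta/(a+1)$ and $\rho(i)=(u_1/u_2)^\theta$, so Assumption 1 holds. Let $\delta:=\Pr(h+si<0)$ be the share of disobedient types. Then $\delta\le\Pr(i<0)<\frac12$.

**Proof of (i).** If $|d|<\mu$, Proposition 2(i) applies. By reflection, it remains to show that $V'>0$ on $(0,1)$ when $d\ge\mu$. In this case $h_0>2d$, so $h>\mu(2-\tau)$.

**Step 1: Reduction.** Put $z:=R-\frac12$, $w:=R/(1-R)$ and $\rho:=\rho(z)=w^\theta$. Differentiating (12) gives
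$$V'(R)=Qf(-z)\big[d(1-2\delta)(\rho+1)-\nu(\rho-1)\big],$$
where $\nu:=\mu+2E[-i\,\mathbf 1_{\{h+si<0\}}]\in[\mu,\mu+\delta]$.

For $R\le\frac12$ we have $\rho\le1$, so $V'>0$. For $R>\frac12$, the bracket is at least $2\mu(1-\delta D)$, where
$$D:=\rho+1+\frac{\rho-1}{2\mu}.$$
It suffices to show that $\delta D<1$, and we may assume $\delta>0$. Then $\delta=\Pr(u_1<x_0)$ with
$$0<x_0:=\tfrac12-\frac hs<\tfrac12-\frac{\mu(2-\tau)}{s}\le\tfrac12-\frac\mu s. \tag{13}$$

**Step 2: The case $a>1$.** Here $D=2\rho+2(\rho-1)/\theta\le2\rho(1+\ln w)$.

Since $s\le1$, (13) gives $x_0\le\frac12-\mu=\frac1{a+1}$. By (10), it also gives
$$x_0\le E[u_1\mid u_1\le1-R]=\frac{a(1-R)}{a+1}.$$
Hence $x_0+x_0/(1-R)\le1$, that is, $x_0\le1/(2+w)$. Now $\delta=x_0^a$, so $\delta\rho=x_0(x_0w)^\theta<x_0$. Therefore
$$\delta D<\frac{2+2\ln w}{2+w}<1.$$

**Step 3: The case $a<1$.** Here $\theta=1-a$, $\phi_1=(1-R)^a$ and $\phi_2=1-R^a$. We have
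$$D=2+\frac{2(w^\theta-1)}\theta\le2w,\qquad \delta=1-(1-x_0)^a\le x_0.$$
It thus suffices to show $x_0<\frac16$ and $w<3$.

The function $(2^\theta-1)/\theta=\int_0^{\ln2}e^{\theta y}dy$ is convex in $\theta$. Hence $s\le2^\theta-1\le\theta(0.7+0.3\theta)$, and
$$\frac s\mu\le2(2-\theta)(0.7+0.3\theta)\le2.8 .$$
By (13), $x_0<\frac16$.

Next, (13) gives $s/2>\mu(2-\tau)=\mu\big(s+2(1-\phi_1)\big)$. This rearranges to $aR^a>1-(1-R)^a$. Convexity of $\theta\mapsto R^{-\theta}$ gives $R^a\le R+\theta(1-R)$. The binomial series gives $1-(1-R)^a\ge aR+a\theta R^2/2$. Hence $1-R>R^2/2$, so $R<\frac34$ and $w<3$.

**Proof of (ii).** The function
$$\Phi(h_0,d):=\max_RE|h_0-d\tau(R)+s(R)i|$$
is finite and convex on $\mathbb R^2$, hence differentiable almost everywhere. Consider a point of differentiability that arises from a prior. For each maximizer $R$, the expectation is differentiable in $(h_0,d)$ and touches $\Phi$ from below. Therefore
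$$\nabla\Phi=(1-2\delta)\,(1,-\tau(R)).$$
Since $\delta<\frac12$ and $\tau$ is strictly decreasing, this determines $R$.

Finally, $d=(1-\kappa)(\gamma-\frac12)$ and $h_0=\frac{1-4d^2}{2\kappa}-\frac12+d$. So $(\kappa,\gamma)\mapsto(h_0,d)$ is a diffeomorphism onto its image, and the exceptional set of $(\kappa,\gamma)$ is null.

**Proof of (iii).** By reflection, assume $\gamma>\frac12$. Write $a=1+\varepsilon$ and $1-\kappa=\varepsilon x$.

**Step 1:** *For small $\varepsilon$, the standard $0.9$ is not optimal for any $\kappa$.*

If $d\ge\mu$, this follows from (i). Otherwise $x<\bar x:=1/(4\gamma-2)$, because $\mu<\varepsilon/4$. For fixed $R$, as $\varepsilon\to0$, (12) gives, uniformly in $x\le\bar x$,
$$\frac{V(R)}{Q\varepsilon}\to v(R,x):=E\big|x\big(\gamma R+(1-\gamma)(1-R)\big)+H(R)\,i\big|.$$
Here $i$ is uniform and $H(R):=-R\ln R-(1-R)\ln(1-R)$.

At $R=0.9$, suppose the first summand is at least $H(0.9)/2$. Then $v(0.9,x)$ equals that summand, which is less than $x\gamma=v(1,x)$. If it is smaller, then
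$$v(0.9,x)\le H(0.9)/2<0.163<(\ln2)/4\le v(\tfrac12,x).$$
Thus $\max\{v(\frac12,x),v(1,x)\}-v(0.9,x)$ is positive on $[0,\bar x]$. By continuity it is bounded away from zero, which proves the claim.

**Step 2:** *For small $\varepsilon$, there is a $\kappa$ with optimal standards on both sides of $0.9$.*

Take $\varepsilon$ so small that also $\mu<\gamma-\frac12$. By (i), $R=1$ is optimal for small $\kappa$. As $\kappa\to1$, $V$ converges uniformly to $\frac12s(R)E|i|$, whose unique maximizer is $\frac12$.

Consider the set of $\kappa$ with an optimal standard in $[0.9,1]$, and the set of $\kappa$ with an optimal standard in $[0,0.9]$. Both are nonempty, and together they cover $(0,1)$. Both are closed in $(0,1)$, because $V$ is jointly continuous. They must therefore intersect.

By Step 1, a point of the intersection has two distinct optimal standards. By (i), they are interior. ∎

### A.7 Proof of Proposition 4

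An extreme design reveals at most whether the product is good, bad or controversial. By (6), this information is worth $V^o:=E\max\{W_0,W_1\}$. If $J\ge3$, the design with $R_1=0$ and all other standards equal to $1$ attains $V^o$. If receivers agree, then $V^e=V^o$ by (5). In both cases the best extreme design has value $V^o$.

Fix a design, a type and a decision rule. The purchase probabilities $p_v$ do not depend on $\kappa$. Subtract $\max\{W_0,W_1\}$ from (6) and divide by $\kappa$. Using (5), we get
$$\sum_k\lambda_k(p_k-\bar p)u_k-(1-p_g)\frac{W_1}\kappa-p_b\frac{W_0}\kappa-(1-\kappa)\big[(1-\bar p)(m-\gamma)^++\bar p(\gamma-m)^+\big].$$
This is nondecreasing in $\kappa$, because
$$\frac{W_0}\kappa=(1-\kappa)(1-\gamma)\Big(\frac{1-\kappa}\kappa\gamma+m\Big),\qquad \frac{W_1}\kappa=(1-\kappa)\gamma\Big(\frac{1-\kappa}\kappa(1-\gamma)+1-m\Big)$$
are decreasing. Maximizing over the finitely many decision rules and averaging over types preserves monotonicity and continuity in $\kappa$.

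So, for each design, the set of $\kappa$ at which it beats $V^o$ is a possibly empty interval $(\kappa_0,1)$. The union of these sets over all designs has the same form. ∎

### A.8 Proof of Proposition 5

Write $V_n$ for the value with $n$ ratings. It coincides with $V$ at the extreme standards.

(i) By relabeling, assume that $\phi_1/\phi_2$ is unbounded. By reflection, assume $V(1)\ge V(0)$. Choose standards along which $\phi_2/\phi_1\to0$. Full support forces $R\to1$, and hence $\phi_1\to0$.

Let the types with $u_1>U$, who have positive mass, buy after at least one like. Let all other types buy only after $n$ likes. Since $n\ge2$,
$$V_n(R)-V(1)\ge nq_1\phi_1E(u_1-U)^++o(\phi_1),$$
which is eventually positive.

(ii) Under symmetry $\phi_1=\phi_2=\beta$, so the last term of (6) vanishes for every rule. The contribution of each rating profile is as follows:

- Buying after $n$ likes contributes $\beta^nW_0+(1-\beta^n)W_1>0$.
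- Buying after $n$ dislikes contributes $-(1-(1-\beta)^n)W_0-(1-\beta)^nW_1<0$.
- Buying after mixed ratings contributes a nonnegative multiple of $W_0-W_1$.

With (5), this gives
$$V_n(R)=V^o-\kappa(1-\kappa)\big[\beta^nE(\gamma-m)^++(1-\beta)^nE(m-\gamma)^+\big]. \tag{14}$$
The support of $m$ is the interval between $\lambda_1$ and $\lambda_2$. So both expectations are positive exactly when $\gamma$ lies strictly inside this interval. The bracket is then strictly convex in $\beta$, with the stated interior minimizer, and $\beta$ is strictly decreasing in $R$. Otherwise the bracket vanishes at an extreme standard.

(iii) Let $f(i)=1-2ti$, $\gamma=\frac34$ and $\lambda_1/\lambda_2=3(1+4t)$, with $t>0$ small. Then $V(1)>V(0)$, and
$$\phi_1=(1-R)(1-tR),\qquad\phi_2=(1-R)(1+tR).$$
Let $\kappa\in\{\frac14,\frac34\}$. At $t=0$, the contributions of unanimous ratings computed in (ii) are bounded away from zero. So for small $t$, every type buys after two likes and no type buys after two dislikes.

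After mixed ratings the product is controversial. Its odds of being variant 1 are $\lambda_1\phi_1(1-\phi_1)/[\lambda_2\phi_2(1-\phi_2)]$. Uniformly in $R$, the corresponding probability $p$ satisfies
$$p=\tfrac34+\tfrac3{16}t(6-4R)+O(t^2),\qquad\text{while}\qquad q_g+q_1=\tfrac34+\tfrac3{16}t\cdot4\kappa+O(t^2).$$
The gain from buying after mixed ratings is
$$u_1(p-q_g-q_1)+u_2(1-p-q_g-q_2).$$
The coefficient of $u_2$ tends to $-(1-\kappa)/2<0$ as $t\to0$. Hence a positive mass of types gains exactly when $p>q_g+q_1$.

*The case $\kappa=\frac14$.* For fixed small $t$, this inequality holds strictly in the limit $R\to1$. Mixed ratings then add a gain of order $1-R$, whereas $\sum_kq_kA_k\phi_k^2=O((1-R)^2)$. So $V_2(R)>V(1)$ for $R$ near $1$.

*The case $\kappa=\frac34$.* For $R\ge\frac45$ we have $6-4R\le2.8<3$, so nobody buys after mixed ratings. Thus
$$V_2(R)-V(1)=\sum_kq_kA_k\phi_k^2\le0,$$
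because $A_k\to-\frac1{16}$ as $t\to0$.

For $R\le\frac45$, consider first $t=0$. Then $m\le\gamma$, and (14) shows that $V_2(R)-V(1)$ is negative and bounded away from zero. By joint continuity in $(R,t)$, it remains negative for small $t$. Hence $R=1$ is optimal. ∎
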